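\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[noadjust]{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\CS}{\mathcal{CS}}

\title{\LARGE \bf A Short Analysis of Learning Model Predictive Control \\ for Linear Uncertain Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short, self-contained proof of the guarantees of the min-max Learning Model Predictive Controller (LMPC) of Rosolia and Borrelli: recursive feasibility, convergence to a goal set, non-increasing worst-case cost and a non-shrinking domain. The learned terminal cost is the greatest convex function below the stored costs. Its image under the Bellman operator is another such function, so it cannot be larger, and the closed-loop properties follow from this inequality. As in the original theorems, the safe sets are exact and the controller's optimization problem is taken to have a minimizer when feasible. We make explicit two conditions on which the original proof relies: the goal set can be kept invariant at zero cost, and the convex stage cost is nonnegative and positive away from that set. Two scalar examples show that the convergence theorem, as originally printed, is false if either condition is left out.
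\end{abstract}

\section{Introduction}
A Model Predictive Controller (MPC) which repeats a task can use its earlier executions, or iterations, to build its terminal set and terminal cost. This is the principle of Learning MPC (LMPC), introduced for deterministic systems in~\cite{LMPC} and convexified for linear systems in~\cite{LMPClinear}. In~\cite{source}, Rosolia and Borrelli combined it with min-max feedback MPC~\cite{scokaert,kerrigan} to handle bounded additive disturbances. Their main theorem states that the controller stays feasible and drives the state to a goal set at every iteration, whatever the disturbance. Two further theorems concern its cost and its domain. This paper gives a simpler proof of these results.

The proof in~\cite{source} has four parts. The convex hull of the reachable states is first shown to be robust control invariant. The convexified cost is then shown to be a control Lyapunov function, by decomposing each state into stored states and propagating the multipliers through the dynamics. Feasibility and convergence are referred to standard MPC theory. Finally, cost improvement is obtained by shifting the optimal policy and unrolling the previous policy over the horizon. The later robust designs in~\cite{robustLMPC,petrenz} concern different controllers, and they also work with multipliers.

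Dynamic programming offers a shorter route to part of this argument. It is classical that cost descent follows from monotonicity of the optimal value in the horizon~\cite[Prop.~2.18]{rawlings}; see~\cite{kordabad} for necessary and sufficient conditions in the deterministic case. The closest work to ours is~\cite{rollout}, where the authors analyzed deterministic LMPC in this way and used infinite costs to deduce feasibility from descent. We borrow both ideas. However, the terminal cost in~\cite{rollout} is the pointwise minimum of the stored costs, so the convexification in~\cite{source} is not covered. Convex hulls of Lyapunov functions appear in~\cite{hu}, and convex min-max dynamic programming is surveyed in~\cite{houska}.

Our contribution is to treat the convexification by a maximality argument. It uses the familiar fact that the Bellman operator preserves convexity, and it replaces both preparatory propositions of~\cite{source} by a check at the stored states alone. No decomposition of states, invariance lemma or shifted policy is needed. We obtain: \emph{i}) robust constraint satisfaction, \emph{ii}) convergence to the goal set, \emph{iii}) worst-case cost improvement from every state reachable at an earlier iteration, and \emph{iv}) nested domains. As in~\cite{source}, these results concern exact safe sets and presuppose that the controller's minimizer exists. They use two conditions on the stage cost, stated in Section~\ref{sec:problem}, which the proof in~\cite{source} needs but its printed assumptions do not imply. Section~\ref{sec:examples} shows that neither can be omitted.

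\section{Problem Definition}\label{sec:problem}
At iteration $j\geq1$, a policy $\pi^j:\cF^j\to\cU$ is applied to the system
\begin{equation}\label{eq:sys}
    x_{t+1}=Ax_t+Bu_t+w_t,\qquad w_t\in\cW,
\end{equation}
from an initial state $x_0^j$. The set $\cW$ is nonempty and bounded, and the constraints are $x_t\in\cX$ and $u_t\in\cU$ for compact convex polytopes $\cX\subset\mathbb{R}^n$ and $\cU\subset\mathbb{R}^d$. The goal set $\cO\subseteq\cX$ is nonempty and convex, and $|x|_\cO=\inf_{y\in\cO}\|x-y\|_1$.

Given a stage cost $h$, the worst-case iteration cost is
\begin{equation}\label{eq:cost}
    J^j(x)=\sup_{w_0,w_1,\ldots\in\cW}\ \sum_{t=0}^{\infty}h(x_t,\pi^j(x_t)),\qquad x_0=x.
\end{equation}
Separating $w_0$ from the other disturbances gives
\begin{equation}\label{eq:bellman}
    J^j(x)=h(x,\pi^j(x))+\sup_{w\in\cW}J^j(Ax+B\pi^j(x)+w).
\end{equation}
In~\cite{source} the cost is introduced through~\eqref{eq:bellman}, and~\eqref{eq:cost} is the solution used in the proofs there.

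\begin{assumption}\label{ass:goal}
For each $x\in\cO$ there is $u\in\cU$ such that $h(x,u)=0$ and $Ax+Bu+w\in\cO$ for all $w\in\cW$.
\end{assumption}

\begin{assumption}\label{ass:cost}
On $\cX\times\cU$, the stage cost $h$ is continuous, jointly convex and nonnegative, and $h(x,u)>0$ whenever $|x|_\cO>0$.
\end{assumption}

\begin{remark}\label{rem:printed}
The assumptions printed in~\cite{source} are that a feedback $u=Kx$ with $K\cO\subseteq\cU$ makes $\cO$ robustly invariant, that $h$ is continuous and jointly convex, and that $h(x,0)$ and $h(0,u)$ are bounded above and below by class-$\mathcal{K}_\infty$ functions of $|x|_\cO$ and $|u|_{K\cO}$, respectively. The inclusion $\cO\subseteq\cX$ is implicit there. These conditions imply ours when $h(x,u)=h(x,0)+h(0,u)$, as for all the costs used in~\cite{source}. For general $h$ they do not, but the proof in~\cite{source} relies on ours. Its base case takes the zero function to be a control Lyapunov function on $\cO$, which is Assumption~\ref{ass:goal}. Its passage from cost descent to convergence needs the sign conditions of Assumption~\ref{ass:cost}.
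\end{remark}

In Section~\ref{sec:lmpc} we set $h=+\infty$ outside $\cX\times\cU$. The extended cost is still convex and nonnegative.

\section{Learning Model Predictive Control}\label{sec:lmpc}
This section recalls the safe set, the terminal cost and the controller of~\cite{source}, and then proves their properties. The construction is recursive. Its $j$th step requires the earlier closed-loop trajectories to be defined for all times, which Theorem~\ref{th:main} establishes by induction.

\subsection{Safe Set}
Let $\cR^i$ be the set of states which system~\eqref{eq:sys} under $\pi^i$ can reach from $x_0^i$, at any time $t\geq0$ and for any disturbance sequence. Then $x_0^i\in\cR^i$ and
\begin{equation}\label{eq:reach}
    x\in\cR^i,\ w\in\cW\ \Longrightarrow\ Ax+B\pi^i(x)+w\in\cR^i.
\end{equation}
The safe set of iteration $i$ is $\cR^i\cup\cO$, and the convex safe set is
\begin{equation}\label{eq:CS}
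    \CS^j=\operatorname{conv}\big(\cO\cup\cR^1\cup\dots\cup\cR^j\big),\qquad \CS^0=\cO.
\end{equation}

\subsection{Q-function}
The terminal cost $Q^j$ is the greatest convex function $q:\mathbb{R}^n\to[0,\infty]$ such that
\begin{equation}\label{eq:bounds}
    q=0\ \text{ on }\cO,\qquad q\leq J^i\ \text{ on }\cR^i\quad(1\leq i\leq j).
\end{equation}
It exists because the pointwise supremum of all such functions is again one of them. The function equal to $0$ on $\CS^j$ and $+\infty$ elsewhere is among them, so $Q^j=+\infty$ outside $\CS^j$.

This is the Q-function of~\cite{source}, which is written there as the lower boundary of the convex hull of the epigraphs of the stored costs, starting from $Q^0=0$ on $\cO$. Indeed, that boundary is convex, and a convex function lies below all the stored costs exactly when its epigraph contains that hull~\cite[Sec.~5]{rockafellar}.

For $V:\mathbb{R}^n\to[0,\infty]$, define the Bellman operator $T$ by
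\begin{align*}
    H(x,u,V)&=h(x,u)+\sup_{w\in\cW}V(Ax+Bu+w),\\
    (TV)(x)&=\inf_{u\in\cU}H(x,u,V).
\end{align*}
Both $H$ and $T$ are monotone in $V$. Moreover, \emph{$T$ preserves convexity}. If $V$ is convex, then so is $H(\cdot,\cdot,V)$, being the sum of $h$ and a supremum of convex functions. Hence, for $0<\lambda<1$ and $u,v\in\cU$,
\begin{multline*}
    (TV)(\lambda x+(1-\lambda)y)\\
    \leq\lambda H(x,u,V)+(1-\lambda)H(y,v,V),
\end{multline*}
and we take the infimum over $u$ and $v$.

\begin{proposition}\label{prop:key}
Let Assumptions~\ref{ass:goal}--\ref{ass:cost} hold and let $j\geq0$. Let $\pi^1,\ldots,\pi^j$ be any policies whose trajectories from $x_0^1,\ldots,x_0^j$ are defined for all times. Then $TQ^j\leq Q^j$.
\end{proposition}
\begin{proof}
The function $TQ^j$ is convex and nonnegative, so by maximality of $Q^j$ it suffices to check that it satisfies~\eqref{eq:bounds}. For $x\in\cO$, the input from Assumption~\ref{ass:goal} gives $(TQ^j)(x)=0$. For $x\in\cR^i$, the successors of $x$ under $\pi^i$ lie in $\cR^i$ by~\eqref{eq:reach}, and $Q^j\leq J^i$ there. Thus~\eqref{eq:bellman} gives
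\begin{equation*}
    (TQ^j)(x)\leq H(x,\pi^i(x),Q^j)\leq J^i(x).
\end{equation*}
\end{proof}

\subsection{Controller Design}
Fix a horizon $N\geq1$. At iteration $j$ and state $x$, the controller optimizes over feedback laws $\kappa_0,\ldots,\kappa_{N-1}$:
\begin{equation}\label{eq:FTOCP}
\begin{aligned}
    V^j(x)=\inf_{\kappa}\ \sup_{w}\ &\sum_{k=0}^{N-1}h(z_k,\kappa_k(z_k))+Q^{j-1}(z_N)\\
    \text{s.t. }\ &z_{k+1}=Az_k+B\kappa_k(z_k)+w_k,\\
    &z_k\in\cX,\ \kappa_k(z_k)\in\cU,\\
    &z_0=x,\ z_N\in\CS^{j-1},\\
    &\forall w_k\in\cW,\ 0\leq k<N.
\end{aligned}
\end{equation}
Let $\cF^j$ be the set of states at which the constraints can be met.\footnote{This is how $\cF^j$ is described in~\cite{source}. The formula displayed there uses one law $\kappa$ for all $k$. Read literally, it defines a subset of our $\cF^j$, so Theorems~\ref{th:main}--\ref{th:cost} cover its initial states, and the proof of Theorem~\ref{th:domain} applies to it unchanged.} For $x\in\cF^j$, the LMPC selects any minimizer $\kappa^*$ and applies
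\begin{equation}\label{eq:policy}
    \pi^j(x)=\kappa_0^*(x).
\end{equation}
As in~\cite{source}, this definition presupposes that~\eqref{eq:FTOCP} has a minimizer whenever it is feasible; see also Remark~\ref{rem:closed}.

Writing $Q=Q^{j-1}$, the dynamic programming principle gives
\begin{equation}\label{eq:DP}
\begin{aligned}
    V^j&=T^NQ,\\
    V^j(x)&\geq H(x,\pi^j(x),T^{N-1}Q)\quad\text{for }x\in\cF^j.
\end{aligned}
\end{equation}
To verify this, drop the set constraints in~\eqref{eq:FTOCP}, since violating them costs $+\infty$. The worst-case cost of $\kappa$ is then $C_0(x)$, where $C_N=Q$ and $C_k(z)=H(z,\kappa_k(z),C_{k+1})$. Monotonicity gives $C_k\geq T^{N-k}Q$, while choosing each $\kappa_k(z)$ within $\varepsilon$ of the infimum gives $C_0\leq T^NQ+N\varepsilon$. This proves the first line. The second is the bound $C_1\geq T^{N-1}Q$ applied to $\kappa^*$.

\subsection{Properties}
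We now prove the three theorems of~\cite{source}, in their original order. The first gives safety and convergence.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{ass:goal}--\ref{ass:cost} hold, and let~\eqref{eq:FTOCP} have a minimizer whenever it is feasible. Suppose that $x_0^j\in\cF^j$ for all $j\geq1$. Then, at every iteration and for every disturbance sequence, the closed loop~\eqref{eq:sys} and~\eqref{eq:policy} satisfies $x_t\in\cF^j\subseteq\cX$ and $u_t\in\cU$ for all $t\geq0$, and $|x_t|_\cO\to0$.
\end{theorem}
\begin{proof}
We show by induction on $j$ that $\cF^j$ is robustly invariant under $\pi^j$ and that $J^j$ is bounded on $\cF^j$. Assume this for all earlier iterations, of which there are none if $j=1$. By~\eqref{eq:bounds} and convexity, $Q=Q^{j-1}$ is bounded on $\CS^{j-1}$. Since $h$ is bounded on $\cX\times\cU$, the value $V^j$ is bounded on $\cF^j$, and it is infinite elsewhere.

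Proposition~\ref{prop:key} and monotonicity of $T$ give
\begin{equation}\label{eq:chain}
    V^j=T^NQ\leq T^{N-1}Q\leq\dots\leq Q.
\end{equation}
Substituting $T^{N-1}Q\geq V^j$ in~\eqref{eq:DP}, we obtain for all $x\in\cF^j$ and $w\in\cW$
\begin{equation*}
    h(x,\pi^j(x))+V^j(Ax+B\pi^j(x)+w)\leq V^j(x)<\infty.
\end{equation*}
Thus every successor of $x$ lies in $\cF^j$. Summing along a trajectory and using $V^j\geq0$ yields
\begin{equation}\label{eq:sum}
    J^j\leq V^j\quad\text{on }\cF^j,
\end{equation}
which completes the induction.

By~\eqref{eq:sum}, $h(x_t,u_t)\to0$ along every trajectory. Hence every accumulation point of $(x_t,u_t)$ in the compact set $\cX\times\cU$ is a zero of $h$, and Assumption~\ref{ass:cost} gives $|x_t|_\cO\to0$.
\end{proof}

The same inequalities give performance improvement. It holds on every earlier reachable set, and in particular at a repeated initial state.

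\begin{theorem}\label{th:cost}
Under the hypotheses of Theorem~\ref{th:main}, let $1\leq i\leq j$ and $x\in\cR^i$. Then $x\in\cF^{j+1}$ and $J^{j+1}(x)\leq J^i(x)$. In particular, the choice $x_0^{j+1}=x_0^j$ is always feasible, and it gives $J^{j+1}(x_0^{j+1})\leq J^j(x_0^j)$.
\end{theorem}
\begin{proof}
At iteration $j+1$, inequalities~\eqref{eq:chain} and~\eqref{eq:sum} do not depend on $x_0^{j+1}$. By~\eqref{eq:chain} and~\eqref{eq:bounds},
\begin{equation*}
    V^{j+1}(x)\leq Q^j(x)\leq J^i(x)<\infty.
\end{equation*}
Hence $x\in\cF^{j+1}$, and~\eqref{eq:sum} gives the claim.
\end{proof}

The last property is immediate, as already observed in~\cite{source}.

\begin{theorem}\label{th:domain}
Under the hypotheses of Theorem~\ref{th:main}, $\cF^i\subseteq\cF^j$ whenever $1\leq i\leq j$.
\end{theorem}
\begin{proof}
Only the terminal constraint of~\eqref{eq:FTOCP} changes with the iteration, and $\CS^{i-1}\subseteq\CS^{j-1}$ by~\eqref{eq:CS}.
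\end{proof}

\begin{remark}
The safety statements need no condition on the cost. Strict positivity of $h$ was used only in the last sentence of the proof of Theorem~\ref{th:main}, so the rest applies with $h=0$ on $\cX\times\cU$. In that case Assumption~\ref{ass:goal} only asks that $\cO$ be robust control invariant, and every feasible $\kappa$ is a minimizer. Therefore recursive feasibility, constraint satisfaction and Theorem~\ref{th:domain} hold for \emph{any} selection of a feasible $\kappa$ at each state. In particular, they hold under the printed assumptions of Remark~\ref{rem:printed}.
\end{remark}

\begin{remark}\label{rem:closed}
Minimizers exist automatically if the design is modified by taking closures. Let $\CS^j$ be the closed convex hull in~\eqref{eq:CS}, and let $Q^j$ be the greatest lower semicontinuous (lsc) convex function satisfying~\eqref{eq:bounds}. If $V$ is lsc, then so is $H(\cdot,\cdot,V)$. As $\cU$ is compact, the infimum defining $TV$ is then attained and $TV$ is lsc. The proofs above apply with ``convex'' replaced by ``convex and lsc''.
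\end{remark}

\section{Examples}\label{sec:examples}
This section shows that the convergence theorem cannot be proved from the printed assumptions alone. Each example is scalar, has $N=2$, and satisfies the assumptions listed in Remark~\ref{rem:printed} together with one of Assumptions~\ref{ass:goal}--\ref{ass:cost}. Convergence fails at the first iteration, where the terminal set is $\cO$ and the terminal cost is zero.

\subsection{Omitting Assumption~\ref{ass:goal}}
Take $x_{t+1}=x_t+u_t+w_t$ with $\cW=\cO=[-1,1]$, $K=-1$ and $\cX=\cU=[-2,2]$, and let
\begin{equation*}
    h(x,u)=|x|_\cO+|u|_\cO+\max\{x-u-1,0\}.
\end{equation*}
Here $K\cO=\cO$, $|x|_\cO\leq h(x,0)\leq2|x|_\cO$ and $|u|_\cO\leq h(0,u)\leq2|u|_\cO$, and Assumption~\ref{ass:cost} holds.

Start from $x=-5/4$ with first input $u$, and let $y=x+u+w$. The terminal constraint forces the second input to be $-y$, at cost
\begin{equation*}
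    g(y)=2|y|_\cO+\max\{2y-1,0\}.
\end{equation*}
The input $u=1$ is feasible and attains the least possible first-stage cost, $1/4$. It gives $y\in[-5/4,3/4]$, where $g\leq1/2$. For any other input, one of $w=\pm1$ puts $y$ outside this interval, where $g>1/2$. So $u=1$ is the only optimal first input. Under the disturbance $w_t\equiv-1$, the state remains at $-5/4$, at distance $1/4$ from $\cO$.

\subsection{Omitting Assumption~\ref{ass:cost}}
Take $x_{t+1}=u_t$ with $\cW=\cO=\{0\}$, $K=0$ and $\cX=\cU=[-1,1]$, and let
\begin{equation*}
    h(x,u)=2|x-u|-x.
\end{equation*}
Here $|x|\leq h(x,0)\leq3|x|$ and $h(0,u)=2|u|$, and Assumption~\ref{ass:goal} holds.

Start from $x=1$. The second input must be $0$, so a first input $u$ has total cost $h(1,u)+h(u,0)$. This equals $1-5u$ on $[-1,0]$ and $1-u$ on $[0,1]$. The only minimizer is $u=1$, and the state remains at $1$.

\section{Conclusions}
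We derived the guarantees of min-max LMPC from the inequality $TQ^j\leq Q^j$, which holds because $TQ^j$ belongs to the class of functions whose greatest element is $Q^j$. The inequality does not require the stored policies to be optimal or convergent. We also made explicit two conditions on the stage cost, and showed that convergence can fail without either of them. Like the theorems of~\cite{source}, our results concern the exact safe set and Q-function. They make no claim about the sampled approximations proposed in that paper.

\end{document}
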